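\documentclass[final]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[utf8]{inputenc}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\defas}{\mathrel{\mathop{:}}=}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem*{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Full Dimensional Codeword Polytopes]{Binary Linear Codes and
  Full Dimensional Polytopes: A Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Kahle, Wenzel, and Ay showed that a recursive algorithm produces
  exactly the full dimensional 0/1-polytopes whose vertex set is a
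  binary linear code. In this paper, we give a short, self-contained
  proof of their theorem. The essential step is one comparison of
  coefficients, based on the identity $s\oplus t=s+t-2st$ for bits. No
  counting of codewords, averaging, or separation of convex sets is
  needed.
\end{abstract}


\maketitle

\section{Introduction}
The convex hull of a binary linear code is known under several names.
It is a codeword polytope in coding theory \cite{Kas06} and the cycle
polytope of a binary matroid in combinatorial optimization
\cite{BG86}. In statistics, the marginal polytope of every binary
hierarchical model is affinely equivalent to such a hull.

Starting from the last observation, Kahle, Wenzel, and Ay
\cite[Theorem~15]{KWA09} classified the full dimensional polytopes of
this kind. They are the polytopes obtained from the unit interval by
repeatedly taking a prism or a suitable lift. The difficulty is to
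decide which lifts raise the dimension. In
\cite[Proposition~12]{KWA09} this is done by a cycle of four
equivalent statements: one counts codewords to find the barycenters of
two cosets, concludes that their convex hulls meet, and shows that a
degenerate lift would separate them.

A second route is open through the dimension formula, which says that
the dimension of a codeword polytope is the number of distinct
non-zero columns of a generator matrix. In the language of matroids it
is due to Barahona and Gr\"otschel \cite[Theorem~4.1]{BG86} (see
\cite[Section~3]{RS21}), and it is recorded for codes by Kashyap
\cite{Kas06}. The shortest proof known to us is that of Bazaz and Raja
\cite[Theorem~3.1]{BR26}. They convert the columns into characters,
count codewords to show that distinct characters are orthogonal, and
deduce linear independence.

Our contribution is the observation that neither the geometric
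argument nor the dimension formula is needed. The polytope to be
lifted is already full dimensional, so coefficients may be compared in
any linear identity on its vertices. One such comparison decides which
lifts raise the dimension. The device of comparing a linear relation
with its translate is not new: we borrow it from the proof of the
Dedekind--Artin theorem on the independence of characters
\cite{Art44}, although we do not use that theorem. The distinction
between prisms and lifts is taken from \cite{KWA09}, and is proved
again below.

Section~\ref{sec:prelim} restates the problem in terms of linear
algebra. Section~\ref{sec:class} contains the algorithm and the
complete proof of the classification. There we also recover the
recursion for the number of polytopes and compare the argument with
the earlier ones.

\section{Preliminaries}
\label{sec:prelim}
For $n\geq 1$, let $W_n\defas\set{0,1}^n\subseteq\R^n$. The symbol
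$\oplus$ denotes componentwise addition modulo 2. All other sums, as
well as spans and linear independence, are understood over $\R$. The
two additions are related by
\begin{equation}
  \label{eq:bits}
  s+t-(s\oplus t)=2st \qquad\text{for } s,t\in\set{0,1}.
\end{equation}

\begin{defn}
  A \emph{code} is a subgroup $V$ of $(W_n,\oplus)$. It is
  \emph{spanning} if it spans $\R^n$, or equivalently, if the
  coordinate functions
  \[
  X_i: V\to\set{0,1},\quad x\mapsto x_i \qquad (1\leq i\leq n)
  \]
  are linearly independent. The \emph{graph} of a homomorphism
  $f:(V,\oplus)\to(\set{0,1},\oplus)$ is the code
  \[
  \Gamma_f\defas\set{(x,f(x)) : x\in V}\subseteq W_{n+1}.
  \]
\end{defn}

A \emph{0/1-polytope} $P\subseteq\R^n$ is the convex hull of a subset
of $W_n$, and this subset is then its vertex set $V(P)$. The polytopes
to be classified are those with the following two properties:
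\begin{enumerate}[(I)]
\item $V(P)$ is a code.
\item $\dim P=n$.
\end{enumerate}
A code contains the origin, so its affine hull is its span. Hence the
polytopes with (I) and (II) are precisely the convex hulls of the
spanning codes.

\section{Classification}
\label{sec:class}
We first determine which graphs are spanning.

\begin{prop}
  \label{prop:graph}
  Let $V\subseteq W_n$ be a spanning code and $f:V\to\set{0,1}$ a
  homomorphism. Then $\Gamma_f$ is spanning if and only if
  $f\notin\set{0,X_1,\ldots,X_n}$.
\end{prop}
\begin{proof}
  Since $X_1,\ldots,X_n$ are linearly independent, $\Gamma_f$ fails to
  be spanning if and only if $f=\sum_i a_iX_i$ for some real numbers
  $a_i$. The functions $0,X_1,\ldots,X_n$ have this form. Conversely,
  if $f$ has this form, then \eqref{eq:bits}, applied first to
  $x_i,y_i$ and then to $f(x),f(y)$, gives for all $x,y\in V$
  \begin{equation}
    \label{eq:key}
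    \sum_i a_iy_i\,x_i
    =\frac{f(x)+f(y)-f(x\oplus y)}{2}
    =f(y)f(x)
    =\sum_i a_if(y)\,x_i .
  \end{equation}
  For fixed $y$, the independence of the $X_i$ yields
  $a_iy_i=a_if(y)$ for every $i$. Thus $f=X_i$ if some $a_i\neq0$, and
  $f=0$ otherwise.
\end{proof}

\begin{exmp}
  On the square $W_2$, the only homomorphism other than $0,X_1,X_2$ is
  $X_1\oplus X_2$. Its graph $\set{000,101,011,110}$ is the vertex set
  of a tetrahedron. On this code, in turn, all three non-zero
  homomorphisms are coordinates, so none of its graphs is spanning.
\end{exmp}

We now state the algorithm of \cite{KWA09}. It defines sets
$\mathfrak{P}_n$ of polytopes in $\R^n$.

\begin{alg}
  \label{alg:main}
  Start with $\mathfrak{P}_1\defas\set{[0,1]}$. Given
  $\mathfrak{P}_n$, form $\mathfrak{P}_{n+1}$ by collecting, for each
  $P\in\mathfrak{P}_n$ with vertex set $V$,
  \begin{itemize}
  \item the prism $P\times[0,1]$, and
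  \item the lifts of $P$, that is, the convex hulls of the sets
    \begin{equation}
      \label{eq:lift}
      (U\times\set{0})\cup((V\setminus U)\times\set{1}),
    \end{equation}
    where $U$ is a subgroup of index 2 in $V$ that differs from
    $U_i\defas\set{x\in V: x_i=0}$ for all $1\leq i\leq n$.
  \end{itemize}
\end{alg}

\begin{thm}[Kahle, Wenzel, Ay]
  \label{thm:main}
  Let $n\geq1$. A 0/1-polytope in $\R^n$ belongs to $\mathfrak{P}_n$
  if and only if it satisfies \textup{(I)} and \textup{(II)}.
\end{thm}
\begin{proof}
  We use induction on $n$. The only spanning code in $W_1$ is $W_1$,
  which settles $n=1$.

  Let $S\subseteq W_{n+1}$ be a code, and let $V\subseteq W_n$ be the
  code obtained by deleting the last coordinate. If
  $e\defas(0,\ldots,0,1)$ lies in $S$, then $S=V\times\set{0,1}$.
  Otherwise the deletion $S\to V$ has trivial kernel, so $S=\Gamma_f$
  for a homomorphism $f:V\to\set{0,1}$. If $S$ is spanning, so is $V$.
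  If $V$ is spanning, so is $V\times\set{0,1}$, as it contains
  $V\times\set{0}$ and $e$. By Proposition~\ref{prop:graph}, the
  spanning codes in $W_{n+1}$ are therefore exactly
  \begin{equation}
    \label{eq:list}
    V\times\set{0,1}\qquad\text{and}\qquad
    \Gamma_f\ \text{ with } f\notin\set{0,X_1,\ldots,X_n},
  \end{equation}
  where $V$ runs through the spanning codes in $W_n$ and $f$ through
  the homomorphisms $V\to\set{0,1}$.

  By induction, these $V$ are the vertex sets of the members of
  $\mathfrak{P}_n$. The map $f\mapsto U=\ker f$ is a bijection from
  the non-zero homomorphisms onto the subgroups of index 2. It sends
  $X_i$ to $U_i$, and $\Gamma_f$ is the set \eqref{eq:lift}. Hence
  \eqref{eq:list} lists the vertex sets of the members of
  $\mathfrak{P}_{n+1}$.
\end{proof}

This completes the classification. The counting formula of
\cite{KWA09} can be read off from the same list. Write $c_n(k)$ for
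the number of members of $\mathfrak{P}_n$ with $2^k$ vertices, so that
$c_n(0)=0$.

\begin{cor}
  For all $n,k\geq1$,
  \[
  c_{n+1}(k)=c_n(k-1)+(2^k-n-1)\,c_n(k).
  \]
\end{cor}
\begin{proof}
  A code in \eqref{eq:list} determines $V$ and, if it is a graph, also
  $f$. So the list has no repetitions. The first type has $2\abs{V}$
  elements and the second has $\abs{V}$. A spanning code with $2^k$
  elements admits $2^k$ homomorphisms to $\set{0,1}$, and the $n+1$
  excluded ones are distinct because the $X_i$ are independent.
\end{proof}

\begin{rem}[The criterion for full dimension]
  By the dimension formula, a code is spanning if and only if its
  coordinate functions are non-zero and pairwise distinct. Here this
  criterion comes out of the classification. Necessity is clear, and
  so is sufficiency in $W_1$. If the coordinates of a code
  $S\subseteq W_{n+1}$ are non-zero and distinct, the same holds for
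  its projection $V$. By induction $V$ is spanning, and then $S$
  occurs in \eqref{eq:list}.
\end{rem}

We close by saying what has been simplified. Both routes described in
the introduction need the elementary distinction between prisms and
graphs, as we do. In addition, both use the fact that a non-zero
homomorphism to $\set{0,1}$ takes the value 1 on exactly half of a
code. From this count, one route proceeds through barycenters and a
separating hyperplane, the other through characters and their
orthogonality. Equation \eqref{eq:key} replaces the count and
everything built on it.

The count is not hidden in our argument, since the proof of
Proposition~\ref{prop:graph} still works where the count is false.
Let $s*t=\alpha s+\beta t+\gamma st$ be any operation on $\set{0,1}$
with $\gamma\neq0$. Suppose that a set $V\subseteq W_n$ spans $\R^n$
and is closed under componentwise $*$, and that $f:V\to\set{0,1}$
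satisfies $f(x*y)=f(x)*f(y)$. Replace the fraction in \eqref{eq:key}
by $(f(x*y)-\alpha f(x)-\beta f(y))/\gamma$. The same proof shows that
the graph of $f$ spans $\R^{n+1}$ if and only if
$f\notin\set{0,X_1,\ldots,X_n}$. This covers, for instance, the
non-associative operation $s*t=s-st$ on $V=\set{00,10,01}$, where each
coordinate equals 1 on one third of the points.

\end{document}
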